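\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title[Risk measures in sublinear time]{Calculation of risk measures for random walks in sublinear time -- the distribution-free case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Efficient importance sampling algorithms for the tail of a random walk are usually designed for one class of step distributions, and they generate all $n$ steps in every replication. We show that neither feature is needed to compute the tail. For an arbitrary step distribution whose quantile function can be evaluated and integrated, a deterministic algorithm computes all tail probabilities larger than $q$ with relative error $\vep$ in $O(\vep^{-2}\log^{10}(n/(\vep q)))$ real arithmetic operations. If the quantile function can only be evaluated, stratified importance sampling needs on the order of $(n\vep^{-2}\log(1/q))^{1/3}$ evaluations, for $q\le\vep\le1/10$ and large $n$. This order is optimal, even for a single Value-at-Risk with relative error $\vep$ in its tail level. The algorithms also give expected shortfall, if the mean is finite and one stop-loss premium is supplied. With integrals available, infinite-horizon ruin probabilities can be computed at cost polylogarithmic in $1/q$ whenever the steps have negative mean and a known bound on a moment of order greater than one.
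\end{abstract}

\maketitle

\section{Introduction}

Capital requirements in insurance and banking are based on the Value-at-Risk or the expected shortfall of an aggregate loss. Even for a sum of independent claims these must be computed numerically, often at levels where standard Monte Carlo sees almost no relevant outcomes. Following \citet{G96}, \citet{HS09a} evaluate the risk measure at the weighted empirical distribution produced by importance sampling. For a random walk with a fixed number of regularly varying steps, they show that the asymptotic relative error stays bounded as the level tends to one. For expected shortfall they need a tail index larger than two. In this paper we ask what the computation costs when nothing is assumed about the tail and the number of steps is large.

The problem is the following. Let $Z_1,\dots,Z_n$ be independent real random variables with distribution function $F$ and quantile function $Q=F^\leftarrow$, and put $S_n=Z_1+\dots+Z_n$. For a random variable $X$ write
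\[
 v_X(u)=\VaR_{1-u}(X)=\inf\{x:P(X>x)\le u\}.
\]
Given $\vep,q\in(0,1/2]$, we want an explicit discrete random variable $Y$ such that
\begin{align}
 \Big|\frac{P(Y>x)}{P(S_n>x)}-1\Big|&\le\vep &&\text{whenever }P(S_n>x)\ge q,\label{eq:tail}\\
 v_{S_n}((1+\vep)u)\le v_Y(u)&\le v_{S_n}((1-\vep)u) &&\text{for }q\le u\le1/2.\label{eq:var}
\end{align}
A number between the two bounds in \eqref{eq:var} is called an \emph{$\vep$-accurate Value-at-Risk} at level $1-u$. The notion is unchanged by increasing transformations of the loss. If the tail is regularly varying with index $-\alpha$, it corresponds to a relative error of about $\vep/\alpha$ when $u$ and $\vep$ are small.

An algorithm has \emph{quantile access} to $F$ if it can evaluate $Q(u)$, as one does to simulate a step by inversion. It has \emph{integral access} if it can also evaluate $\int_a^bQ(u)\,du$ for $0<a<b<1$. These integrals are given by standard functions for Pareto, lognormal and Weibull steps, among others. Arithmetic is exact, and each operation, comparison and uniform random number has unit cost. Put
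\[
 \ell=\log\frac{n}{\vep q}.
\]

An importance sampler that has bounded relative error and generates whole paths obtains one tail probability at a cost of order $n/\vep^2$. We prove the following, for every $F$.
\begin{itemize}
\item With integral access, \eqref{eq:tail} and \eqref{eq:var} are achieved deterministically in $O(\ell^{10}/\vep^2)$ operations (Theorem \ref{thm:alg}).
\item With quantile access, they are achieved with probability $2/3$ using a number of evaluations of order
\begin{equation}\label{eq:cube}
 \Big(\frac{n\log(1/q)}{\vep^2}\Big)^{1/3},
\end{equation}
provided $q\le\vep\le1/10$ and $n\ge C\ell^9/\vep^2$. In this range no randomized algorithm can do with a smaller order, even for one Value-at-Risk (Theorem \ref{thm:lower}).
\end{itemize}
So the far tail of a long random walk can be computed at a lower cost than that of simulating one path. Expected shortfall needs in addition only a finite mean and one stop-loss premium (Theorem \ref{thm:es}). With integral access and a moment of order greater than one, the ruin probability in the renewal risk model also has polylogarithmic cost (Theorem \ref{thm:ruin}). Unlike the cost of samplers designed for regularly varying tails, our cost grows as $q\to0$, like a power of $\log(1/q)$. Proposition \ref{prop:log} shows that such growth cannot be avoided without assumptions on $F$.

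The idea is to form a weighted empirical measure $\widehat F$ of the \emph{steps} rather than of the sum, and to use $\widehat F^{*n}$. The obvious error bound is $n$ times the error in one step. The main technical result, Theorem \ref{thm:stab}, says that for a suitable adaptive stratification only the error in the mean accumulates. At each stage we go on refining the cells on which $Q$ oscillates most, and freeze the others. The steps that fall in the former cells smooth the distribution of the sum enough to absorb the errors made in the latter.

There are three lines of earlier work. For regularly varying steps, \citet{DLW07} and \citet{HS09b} give efficient samplers when $n$ is fixed, and \citet{BL08} and \citet{MJB12} let $n$ grow. \citet{DM21} estimate risk measures for a wide class of distributions, with asymptotic guarantees in fixed dimension. These methods generate all $n$ variables in each replication.

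In numerical convolution, mean-preserving discretization goes back at least to \citet{G82}; see the survey by \citet{S10}. \citet{BHM24} treat left tails of sums with smooth densities. The closest work is that of \citet{GKKM22} on privacy accounting. They combine mean-preserving rounding with repeated squaring, as we do, and reach a cost polylogarithmic in $n$ under tail conditions. Their error is a displacement along the $x$-axis, which gives \eqref{eq:tail} only with further information about the distribution of $S_n$.

Relative error guarantees without tail conditions come from approximate counting. \citet{LS13} handle arbitrary integer-valued summands at a cost cubic in $n$. \citet{GMW18} alternate convolution and sparsification in a binary tree. For the two-point summands of the knapsack problem, \citet{D03} and \citet{FJ24} combine unbiased rounding with a bound on the mass near the threshold, and almost linear time has now been reached \citep{CMMZ26}. The knapsack algorithms also handle probabilities that are exponentially small in $n$, and we do not improve on them there. We know of no earlier method that achieves \eqref{eq:tail} for every $F$ at a cost sublinear in $n$.

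Two ideas behind our proofs are classical. That the spread-out part of the summands smooths the errors made in the remaining part goes back to \citet{K56}. The exponent $1/3$ reflects the rate $N^{-3/2}$ for adaptive randomized integration of monotone functions, due to \citet{N92}.

Section \ref{sec:prel} introduces a distance between tails and proves an inequality for concentration functions. Section \ref{sec:emp} constructs and analyzes $\widehat F$. Section \ref{sec:rm} contains the algorithms for risk measures and the lower bounds. Section \ref{sec:ex} treats compound Poisson sums and ruin probabilities.

\section{Tail distances and concentration functions}\label{sec:prel}

Constants $c,C,C_1,\dots$ and those in $O(\cdot)$ are absolute unless a dependence is indicated. For $q>0$ put
\[
 \rho_q(X,Y)=\sup_x\Big|\log\frac{P(X>x)+q}{P(Y>x)+q}\Big|.
\]
This is a metric on distributions, and we use the same notation for random variables and their laws.

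\begin{lem}\label{lem:rho}
The metric $\rho_q$ has the following properties.
\begin{enumerate}
\item[(i)] $\rho_q(G_1*G_2,H_1*H_2)\le\rho_q(G_1,H_1)+\rho_q(G_2,H_2)$. For probability weights $p_i$, $\rho_q(\sum p_iG_i,\sum p_iH_i)\le\max_i\rho_q(G_i,H_i)$.
\item[(ii)] Let $a,\eta\ge0$. If $P(X>x)\le e^aP(Y>x)+\eta$ for all $x$, and the same holds with $X$ and $Y$ interchanged, then $\rho_q(X,Y)\le a+\eta/q$.
\item[(iii)] If $\vep\le1/2$ and $\rho_q(S_n,Y)\le\vep/3$, then \eqref{eq:tail} and \eqref{eq:var} hold.
\end{enumerate}
\end{lem}

\begin{proof}
Inequalities of the form $P(X>x)+q\le e^a(P(Y>x)+q)$ are preserved by averaging, which gives (i). Under the hypothesis of (ii), $P(X>x)+q\le e^aP(Y>x)+qe^{\eta/q}$, and the claim follows. For (iii), let $\delta=e^{\vep/3}-1\le\vep/2$. The two tails at $x$ differ by at most $\delta(z+q)$, where $z$ is the smaller of them. This gives \eqref{eq:tail}. It also shows, for $u\ge q$, that $P(S_n>x)\le(1-\vep)u$ implies $P(Y>x)\le u$, and that $P(Y>x)\le u$ implies $P(S_n>x)\le(1+\vep)u$. This is \eqref{eq:var}.
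\end{proof}

We recall the inequalities of Bernstein, Chernoff and Hoeffding \citep[see][]{BLM13}. Let $Y=\sum Y_i$ be a finite sum of independent variables. If $|Y_i-EY_i|\le B$ and $\Var Y\le v$, then
\begin{equation}\label{eq:bern}
 P\big(|Y-EY|>\sqrt{2v\Lambda}+2B\Lambda/3\big)\le2e^{-\Lambda}.
\end{equation}
If $0\le Y_i\le B$, then
\begin{equation}\label{eq:cher}
 P(Y\le EY/2)\le\exp(-EY/(8B)).
\end{equation}
If $Y_i$ takes values in an interval of length $B_i$, then
\begin{equation}\label{eq:hoef}
 P(|Y-EY|>t)\le2\exp\Big(-2t^2\Big/\sum B_i^2\Big).
\end{equation}

The next lemma is related to the Kolmogorov--Rogozin inequality in the form given by \citet{K69}. The difference is that the probability of a short interval is bounded \emph{relative to the tail} in which it lies. Throughout, $U_1,U_2,\dots$ are independent and uniform on $(0,1)$.

\begin{lem}\label{lem:anti}
Let $m\ge2$ be an integer, $\Lambda\ge1$ and $w,s>0$. Let $X=\sum_{i=1}^nT_i(U_i)$, with $T_i$ real and measurable. Suppose that for each $i$ there are $a_i\in[0,s]$ and disjoint intervals $I_{i,1},\dots,I_{i,m}\subset(0,1)$ of length $w$ such that
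\[
 T_i(u')\ge T_i(u)+a_i\qquad\text{for }u\in I_{i,k},\ u'\in I_{i,k+1},\ 1\le k<m.
\]
Suppose also that $V:=mw\sum_ia_i^2\ge16\Lambda s^2$. Then, for all $y$ and all $t\ge s$,
\[
 P(y<X\le y+t)\le\frac{32\,t\sqrt\Lambda}{m\sqrt V}\big(P(X>y)+e^{-\Lambda}\big)+e^{-\Lambda}.
\]
\end{lem}

\begin{proof}
On $I_{i,k}$ put $\phi_i=k-(m+1)/2$ and $\tau_i=k(m-k)/2$, and let both functions vanish elsewhere. Define
\[
 \Xi=\sum_ia_i\phi_i(U_i),\qquad\Psi=\sum_ia_i^2\tau_i(U_i),\qquad f(z)=\min\{(z-y)^+,2t\},
\]
and let $A=\{y<X\le y+t\}$. The function $f$ is non-decreasing, and $f(z+a_i)-f(z)=a_i$ for $y<z\le y+t$.

Fix $i$ and condition on the other variables. Put $R=X-T_i(U_i)$ and $g_k=\int_{I_{i,k}}f(R+T_i(u))\,du$. Translating $I_{i,k+1}$ onto $I_{i,k}$ gives
\[
 g_{k+1}-g_k\ge a_i\int_{I_{i,k}}\mathbf 1\{y<R+T_i(u)\le y+t\}\,du.
\]
Summation by parts gives
\[
 \sum_{k=1}^m\Big(k-\frac{m+1}2\Big)g_k=\sum_{k=1}^{m-1}\frac{k(m-k)}2(g_{k+1}-g_k).
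\]
Hence $E[f(X)\phi_i(U_i)]\ge a_iE[\mathbf 1_A\tau_i(U_i)]$. Multiplying by $a_i$ and summing,
\begin{equation}\label{eq:parts}
 E[\mathbf 1_A\Psi]\le E[f(X)\Xi].
\end{equation}

We have $E\Xi=0$ and
\[
 \sigma^2:=\Var\Xi=E\Psi=\frac{(m^2-1)V}{12}\ge\frac{m^2V}{16}\ge\Lambda m^2s^2.
\]
The terms of $\Psi$ lie in $[0,m^2s^2/8]$, so $P(\Psi\le\sigma^2/2)\le e^{-\Lambda}$ by \eqref{eq:cher}. The left side of \eqref{eq:parts} is therefore at least $(\sigma^2/2)(P(A)-e^{-\Lambda})$.

Let $\lambda=\sqrt\Lambda/\sigma$. Then $|\lambda a_i\phi_i|\le1/2$, and $e^z\le1+z+z^2$ for $|z|\le1$ gives $Ee^{\lambda\Xi}\le e^{\lambda^2\sigma^2}=e^\Lambda$. Since $z^+\le e^{\lambda z}/\lambda$, it follows that $E(\Xi-2\sigma\sqrt\Lambda)^+\le\sigma e^{-\Lambda}$. As $0\le f(X)\le2t\mathbf 1\{X>y\}$, the right side of \eqref{eq:parts} is at most $4t\sigma\sqrt\Lambda\,(P(X>y)+e^{-\Lambda})$. Combine the two bounds and use $\sigma\ge m\sqrt V/4$.
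\end{proof}

\section{Empirical measures and adaptive stratification}\label{sec:emp}

Let $Q$ be a quantile function, with the conventions $Q(0)=-\infty$ and $Q(1)=\infty$. A \emph{cell} is an interval $I=(a,b]\subset(0,1]$, and its \emph{oscillation} is $Q(b)-Q(a)$. Fix integers $m_0\ge m_1\ge\dots\ge m_J\ge2$ with $m_{j-1}\le2m_j$. Generation $0$ consists of $6m_0$ cells of equal length covering $(0,1]$. For $j=0,\dots,J$, the cells of generation $j$ are divided into three groups.
\begin{itemize}
\item The $m_j$ rightmost cells are \emph{upper}.
\item Among the rest, the $2m_j$ cells of largest oscillation are \emph{wide}. Ties are broken by position.
\item The remaining cells are \emph{frozen}.
\end{itemize}
If $j<J$, the upper and wide cells are bisected, and the $6m_j$ halves form generation $j+1$. The upper and wide cells of generation $J$ are called \emph{residual}.

The cells of generation $j$ have length $w_j=2^{-j}/(6m_0)$, and at most $9m_j$ of them are frozen. The two cells with infinite oscillation are never frozen, since one is upper and the other is wide. The residual cells have total length at most $2^{-J-1}$. The frozen and residual cells form a partition of $(0,1]$ into at most $12\sum_jm_j$ cells, which is found by evaluating $Q$ at their endpoints.

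To each cell $I=(a,b]$ of the partition assign a real number $y_I\in[Q(a),Q(b)]$, and put
\[
 \widehat F=\sum_I|I|\,\delta_{y_I}.
\]
We use two choices. In the \emph{averaged} measure, $y_I$ is the mean of $Q$ over $I$ if $I$ is frozen, and the value at the midpoint if $I$ is residual. In the \emph{sampled} measure, $y_I$ is the value of $Q$ at a uniform random point of $I$, chosen independently for different cells. If there are $N$ cells, the sampled measure is the weighted empirical measure of a stratified importance sample of size $N$, with likelihood ratio $N|I|$ on $I$. Neither choice requires any moments.

We first study the effect of one generation. Consider quantile functions $Q_1,\dots,Q_n$, each with its own partition and fixed values $y_I$, but with common parameters. Fix $j$ and write $m=m_j$, $w=w_j$. Let $T_i$ be equal to $y_I$ on each cell $I$ frozen before generation $j$, and to $Q_i$ elsewhere. Define $T_i'$ in the same way, including also the cells frozen in generation $j$. Let $s_i<\infty$ be the smallest oscillation of a wide cell of $Q_i$ in generation $j$. Then $|T_i'-T_i|\le s_i$, and $T_i'=T_i$ outside a set of measure at most $9mw$. Number the summands so that $s_1\ge\dots\ge s_n$.

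\begin{lem}\label{lem:gen}
Let $\Lambda\ge1$ and $r=\min\{n,\lceil16\Lambda/(mw)\rceil\}$. Suppose $\theta\ge0$ satisfies
\begin{equation}\label{eq:theta}
 \Big|\sum_{i>r}\int_0^1(T_i'-T_i)\,du\Big|\le\theta\Big(mw\sum_{i>r}s_i^2\Big)^{1/2}
\end{equation}
and $620\Lambda+64\theta\sqrt\Lambda\le m$. Then $S=\sum_iT_i(U_i)$ and $S'=\sum_iT_i'(U_i)$ satisfy
\[
 \rho_q(S,S')\le\frac{620\Lambda+64\theta\sqrt\Lambda}{m}+\frac{6e^{-\Lambda}}q.
\]
\end{lem}

\begin{proof}
We pass through $S''=\sum_{i\le r}T_i'(U_i)+\sum_{i>r}T_i(U_i)$.

\emph{The first $r$ summands.} Let $A_i$ be the union of the upper and frozen cells of $Q_i$ in generation $j$. For any $y$, the sets $A_i\cap\{T_i>y\}$ and $A_i\cap\{T_i'>y\}$ can differ only inside a frozen cell $(a,b]$ with $Q_i(a)\le y<Q_i(b)$. There is at most one such cell. If there is one, both sets contain all $m$ upper cells. Thus, given $U_i\in A_i$, the tails of $T_i(U_i)$ and $T_i'(U_i)$ are everywhere within a factor $1+1/m$ of each other. Outside $A_i$ the two functions agree.

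Condition on the set $B=\{i\le r:U_i\in A_i\}$. The summands remain independent. Replacing them one at a time shows that the conditional tails of $S$ and $S''$ are within a factor $e^{|B|/m}$. Since $mw\le1$, we have $E|B|\le10mwr\le170\Lambda$, and so
\[
 P(|B|>300\Lambda)\le\exp\{(e-1)170\Lambda-300\Lambda\}\le e^{-\Lambda}.
\]
By Lemma \ref{lem:rho}(ii),
\begin{equation}\label{eq:step1}
 \rho_q(S,S'')\le300\Lambda/m+e^{-\Lambda}/q.
\end{equation}

\emph{The remaining summands.} If $r=n$ or $s_r=0$, then $S''=S'$ and we are done. Otherwise put $s=s_r$, $a_i=\min(s_i,s)$ and $V=mw\sum_{i=1}^na_i^2$. Then $V\ge mwrs^2\ge16\Lambda s^2$.

The difference $S'-S''$ is a sum of independent terms bounded in absolute value by $s$. Its variance is at most $9V$, and its mean is at most $\theta\sqrt V$ in absolute value. By \eqref{eq:bern} with $B=2s$, and since $s\Lambda\le\sqrt{V\Lambda}/4$,
\begin{equation}\label{eq:disp}
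 P(|S'-S''|>t)\le2e^{-\Lambda},\qquad t=(\theta+5\sqrt\Lambda)\sqrt V\ge s.
\end{equation}

List the $2m$ wide cells of $Q_i$ from left to right, and let $I_{i,1},\dots,I_{i,m}$ be those in even positions. On these cells $T_i=T_i'=Q_i$. Between two consecutive ones lies a cell of oscillation at least $s_i\ge a_i$. Hence Lemma \ref{lem:anti} applies to both $X=S'$ and $X=S''$. Its coefficient is $\kappa=32(\theta\sqrt\Lambda+5\Lambda)/m\le1/2$. Taking $y=x-t$ and rearranging,
\[
 P(X>x-t)\le\frac{P(X>x)+\frac32e^{-\Lambda}}{1-\kappa}\le e^{2\kappa}P(X>x)+3e^{-\Lambda}.
\]
With \eqref{eq:disp} this gives $P(S'>x)\le e^{2\kappa}P(S''>x)+5e^{-\Lambda}$, and the same with $S'$ and $S''$ interchanged. Thus $\rho_q(S'',S')\le2\kappa+5e^{-\Lambda}/q$. Adding \eqref{eq:step1} completes the proof.
\end{proof}

The number of summands enters this bound only through $\theta$, which measures the error in the mean. Summing over the generations gives the main result of the section.

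\begin{thm}\label{thm:stab}
Let $n\ge1$ and $\vep,q,\beta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] There are parameters $J,m_0,\dots,m_J$, depending only on $n,\vep,q$ and giving $O(\ell^3/\vep)$ cells, such that for all $k\le n$ and all distributions $F_1,\dots,F_k$ on the real line the averaged measures satisfy
\[
 \rho_q(F_1*\dots*F_k,\ \widehat F_1*\dots*\widehat F_k)\le\vep.
\]
\item[(b)] There are parameters, depending only on $n,\vep,q,\beta$ and giving $O(N)$ cells, where
\begin{equation}\label{eq:N}
 N=\Big(\frac n{\vep^2}\log\frac1{\vep q}\,\log\frac1\beta\Big)^{1/3}+\frac{\ell^3}\vep,
\end{equation}
such that for every $F$ the sampled measure satisfies $\rho_q(F^{*n},\widehat F^{*n})\le\vep$ with probability at least $1-\beta$.
\end{enumerate}
\end{thm}

\begin{proof}
Put
\[
 J=\Big\lceil\log_2\frac{2n}{\vep q}\Big\rceil,\qquad\Lambda_j=j+\log\frac{40}{\vep q},\qquad m_*=\lceil C_1\ell^2/\vep\rceil.
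\]
Both $J$ and $\Lambda_J$ are $O(\ell)$. If $C_1$ is large and all $m_j\ge m_*$, then
\begin{equation}\label{eq:sums}
 \sum_{j=0}^J\frac{620\Lambda_j}{m_j}\le\frac\vep4,\qquad\sum_{j=0}^J\frac{6e^{-\Lambda_j}}q\le\frac\vep4.
\end{equation}
Start from $\sum_iQ_i(U_i)$ and apply Lemma \ref{lem:gen} to the generations $j=0,\dots,J$ in turn, with $\Lambda=\Lambda_j$ and $\theta=\theta_j$. Then change the values on the residual cells. The last step alters the sum with probability at most $n2^{-J-1}\le\vep q/4$, and so contributes at most $\vep/4$. By \eqref{eq:sums} it remains to find $\theta_j$ satisfying \eqref{eq:theta} and
\begin{equation}\label{eq:need}
 \sum_{j=0}^J\frac{64\theta_j\sqrt{\Lambda_j}}{m_j}\le\frac\vep4.
\end{equation}
Note that \eqref{eq:sums} and \eqref{eq:need} also imply the condition on $m$ in Lemma \ref{lem:gen}.

For (a), take $m_j=m_*$. Means are preserved on frozen cells, so $\theta_j=0$ will do.

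For (b), put $\gamma_j=j+\log(4/\beta)$ and
\[
 R=C_2(n\Lambda_0\gamma_0/\vep^2)^{1/3},\qquad m_j=m_*+\lceil(3/4)^jR\rceil.
\]
This sequence is admissible, and $\sum_jm_j=O(N)$. In generation $j$ all summands have the same $s_i=s$ and the same $\Delta_j=\int_0^1(T_i'-T_i)\,du$. The partition does not depend on the sample. Hence $\Delta_j$ is a sum of at most $9m_j$ independent centered variables, each with values in an interval of length $w_js$. By \eqref{eq:hoef}, outside an event of probability at most $\sum_j2e^{-\gamma_j}\le\beta$,
\[
 |\Delta_j|\le3w_js\sqrt{m_j\gamma_j}\qquad\text{for all }j.
\]
Fix such a sample. Then \eqref{eq:theta} holds with $\theta_j=3\sqrt{nw_j\gamma_j}$. Since $w_j\le2^{-j}/R$ and $\Lambda_j\gamma_j\le(1+j)^2\Lambda_0\gamma_0$,
\[
 \sum_j\frac{\theta_j\sqrt{\Lambda_j}}{m_j}\le\frac{3\sqrt{n\Lambda_0\gamma_0}}{R^{3/2}}\sum_{j\ge0}(1+j)\Big(\frac4{3\sqrt2}\Big)^j\le\frac{C\vep}{C_2^{3/2}}.
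\]
A large $C_2$ gives \eqref{eq:need}.
\end{proof}

\section{Calculation of risk measures for an arbitrary step distribution}\label{sec:rm}

Theorem \ref{thm:stab} reduces the step distribution to a few atoms. The convolution power may still have too many atoms to list, so we apply the theorem again after each squaring. By \emph{compressing} a distribution we mean replacing it by its averaged measure.

\subsection{Tail probabilities and Value-at-Risk}

\begin{thm}\label{thm:alg}
Let $n\ge1$ and $\vep,q,\beta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] Let $S_n$ be a sum of $n$ independent real variables having at most $d$ different distributions, given by their multiplicities and by integral access. A deterministic algorithm computes a distribution $H$ with $O(\ell^4/\vep)$ atoms and $\rho_q(S_n,H)\le\vep$. It uses $O(d\ell^3/\vep)$ evaluations and $O(d\ell^{10}/\vep^2)$ operations.
\item[(b)] If the summands have a common distribution, given by quantile access, a randomized algorithm computes such an $H$ with probability at least $1-\beta$. It uses $O(N)$ evaluations and $O(N\log N+\ell^{10}/\vep^2)$ operations, with $N$ as in \eqref{eq:N}.
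\end{enumerate}
\end{thm}

\begin{proof}
For (a), first compress the $d$ distributions, using Theorem \ref{thm:stab}(a) with accuracy $\vep/2$. We then maintain $d$ classes of identically distributed summands and a list of at most $d$ further summands. The list is initially empty.

One round proceeds as follows. Pair the members within each class, and move any unpaired member to the list. The list now has at most $2d$ entries. Pair these too, adding a zero summand if necessary. Replace each pair by its sum, and compress the resulting distributions with accuracy $\vep/(2h)$, where $h=\lceil\log_2n\rceil$. A round turns $k$ summands into $\lceil k/2\rceil$, so one summand is left after $h$ rounds. Its distribution is $H$. By Theorem \ref{thm:stab}(a), each round moves the law of the total by at most $\vep/(2h)$ in $\rho_q$. Hence $\rho_q(S_n,H)\le\vep$.

Each compressed distribution has at most $K=O(\ell^4/\vep)$ atoms, and a round needs at most $2d$ convolutions. For each convolution, sort the at most $K^2$ atoms and form the cumulative masses and first moments. The quantile function and its integrals are then found by binary search. So a convolution followed by a compression costs $O(K^2\log K)=O(\ell^9/\vep^2)$ operations, and (a) follows.

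For (b), construct the sampled measure of Theorem \ref{thm:stab}(b) with accuracy $\vep/2$. This takes $O(N)$ evaluations and $O(N\log N)$ operations. Its sorted atoms give integral access to $\widehat F$. Apply (a) to $\widehat F^{*n}$ with accuracy $\vep/2$.
\end{proof}

Running the algorithms with $\vep/3$ and using Lemma \ref{lem:rho}(iii) gives the following.

\begin{cor}\label{cor:var}
In either setting of Theorem \ref{thm:alg}, and with the same order of cost and the same success probability, one obtains $Y$ satisfying \eqref{eq:tail} and \eqref{eq:var}. In particular, a single run gives an $\vep$-accurate Value-at-Risk at every level in $[1/2,1-q]$.
\end{cor}

\begin{rem}
We have not tried to optimize the constants or the powers of $\ell$. The results are statements about complexity, and we make no claim about running times for moderate $n$.
\end{rem}

\subsection{Expected shortfall}

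For integrable $X$ and $u=1-p$,
\begin{equation}\label{eq:es}
 \ES_p(X)=\frac1u\int_0^uv_X(t)\,dt=\min_x\Big\{x+\frac1uE(X-x)^+\Big\},
\end{equation}
and the minimum is attained at $x=v_X(u)$. Finitely many values of $Q$ cannot determine the contribution of the extreme tail to this quantity, but one additional number is enough. We measure the error relative to $\ES_p(S_n)-E[S_n]$, the capital needed in excess of the mean loss. If $E[S_n]\ge0$, this is at most $\ES_p(S_n)$.

\begin{thm}\label{thm:es}
Let the steps have a common distribution with $E|Z_1|<\infty$, and let $\vep,q,\beta\in(0,1/2]$. Put $\eta=\vep q/(4n)$ and $z_*=Q(1-\eta)$, and suppose that the stop-loss premium $\pi=E(Z_1-z_*)^+$ is given. One can compute a discrete $Y$ such that, for all $p\in[1/2,1-q]$,
\[
 \Big|\ES_p(Y)+\frac{n\pi}{1-p}-\ES_p(S_n)\Big|\le\vep\big(\ES_p(S_n)-E[S_n]\big).
\]
With integral access the algorithm is deterministic and has the cost in Theorem \ref{thm:alg}(a), with $d=1$. With quantile access it succeeds with probability at least $1-\beta$ and has the cost in Theorem \ref{thm:alg}(b), with $\log(1/(\vep q))$ replaced by $\ell$ in \eqref{eq:N}.
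\end{thm}

\begin{proof}
Write $S=S_n$, $Z_i'=\min(Z_i,z_*)$, $S'=\sum_iZ_i'$ and $u=1-p$. Put
\[
 \zeta=\ES_p(S)-E[S],\qquad\zeta'=\ES_p(S')-E[S'].
\]
We have $P(Z_1>z_*)\le\eta\le P(Z_1'=z_*)$ and $E[S-S']=n\pi$.

\emph{Truncation.} For every $x$,
\begin{equation}\label{eq:trunc0}
 0\le(S'-x)^++(S-S')-(S-x)^+\le(x-S')^+\mathbf 1\{S\ne S'\}.
\end{equation}
On $\{Z_i>z_*\}$ the variable $Z_i'$ takes its largest value. Therefore
\[
 E[(x-S')^+\mathbf 1\{S\ne S'\}]\le n\eta\,E(x-S')^+.
\]
Since $n\eta\le1/2$, splitting according to whether $S=S'$ gives $E(x-S')^+\le2E(x-S)^+$. At $x=v_S(u)$ we have $E(x-S)^+=x-E[S]+E(S-x)^+\le\zeta$. Use the left inequality in \eqref{eq:trunc0} at $x=v_{S'}(u)$ and the right one at $x=v_S(u)$. By \eqref{eq:es},
\begin{equation}\label{eq:trunc}
 0\le\ES_p(S')+\frac{n\pi}u-\ES_p(S)\le\frac{2n\eta}u\zeta\le\frac\vep2\zeta.
\end{equation}
In particular $\zeta'\le2\zeta$.

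\emph{Approximation of the truncated sum.} Let $\delta=\vep/80$ and $q'=\vep\eta q/(16n)$, so that $\log(1/q')=O(\ell)$. Apply Corollary \ref{cor:var} to $S'$, whose steps have quantile function $\min(Q,z_*)$, with parameters $\delta$ and $q'$. Replace the output $Y$ by $\min(Y,nz_*)$. This preserves \eqref{eq:var}, because $S'\le nz_*$.

Put $D=E(S'-E[S'])^+=\frac12E|S'-E[S']|$ and $x_0=v_{S'}(3/4)$. We need three bounds. First,
\[
 \zeta'\ge\ES_{1/2}(S')-E[S']=E|S'-v_{S'}(1/2)|\ge D.
\]
Second, $P(S'\le x_0)\ge1/4$ gives $E[S']-x_0\le4D$. Third, by Jensen's inequality, $\eta(z_*-E[Z_1'])\le E(Z_1'-E[Z_1'])^+\le D$. Together they give
\[
 B:=nz_*-x_0\le2n\zeta'/\eta,\qquad\ES_p(S')-x_0\le5\zeta'.
\]

Let $g=v_{S'}-x_0$ and $\widehat g=v_Y-x_0$. Then $0\le g\le B$ on $(0,3/4]$ and $0\le\widehat g\le B$ on $(0,1/2]$. By \eqref{eq:var}, $g((1+\delta)t)\le\widehat g(t)\le g((1-\delta)t)$ for $q'\le t\le1/2$. Integrating,
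\[
 \frac1{1+\delta}\int_0^ug-q'B\le\int_0^u\widehat g\le\frac1{1-\delta}\int_0^ug+q'B.
\]
Dividing by $u\ge q$, we obtain
\[
 |\ES_p(Y)-\ES_p(S')|\le10\delta\zeta'+\frac{2nq'}{\eta q}\zeta'=\frac\vep4\zeta'\le\frac\vep2\zeta.
\]
Together with \eqref{eq:trunc}, this proves the theorem.
\end{proof}

For regularly varying steps, Theorem \ref{thm:es} covers every tail index $\alpha>1$. This includes the case $\alpha=2$, which \citet{HS09a} examine numerically but which lies outside their theorem.

\subsection{Lower bounds}

The algorithms in this subsection may be randomized and may choose each evaluation using the earlier answers. Only evaluations are counted.

We use Cram\'er's moderate deviation theorem in the following uniform form \citep[see, for example,][]{CFS13}. Let $W$ be the standardized sum of $n$ independent, identically distributed variables with values in $[0,1]$ and variance at least $1/16$. Let $\overline\Phi$ be the standard normal tail. Then
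\begin{equation}\label{eq:cramer}
 \Big|\frac{P(W>z)}{\overline\Phi(z)}-1\Big|\le\frac{C(1+z^3)}{\sqrt n},\qquad0\le z\le n^{1/6}.
\end{equation}

\begin{thm}\label{thm:lower}
There are constants $c,C>0$ with the following property. Let $\vep,q\in(0,1/10]$, $L=\log(1/q)$ and $n\ge CL^3/\vep^2$. Suppose an algorithm with quantile access makes at most $T$ evaluations and, for every $F$ with a density on $[0,1]$, returns an $\vep$-accurate Value-at-Risk of $S_n$ at level $1-q$ with probability at least $2/3$. Then
\[
 T\ge c\,(nL/\vep^2)^{1/3}.
\]
If also $q\le\vep$ and $n\ge C\ell^9/\vep^2$, this order is attained, for all $F$, by Corollary \ref{cor:var}.
\end{thm}

\begin{proof}
We use independent random perturbations on disjoint cells, as is usual in lower bounds for integration. Let $K=\lfloor c_1(nL/\vep^2)^{1/3}\rfloor$, where $c_1$ is chosen below. Once $c_1$ is fixed, a large $C$ ensures $K\ge L/\vep>20$. Let $\psi(x)=\frac12\min(x,1-x)$. For $\xi\in\{-1,1\}^K$ put
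\[
 Q_\xi(u)=u+\frac{\xi_j}K\,\psi(Ku-j+1),\qquad\frac{j-1}K<u\le\frac jK.
\]
This function is continuous with slopes $1/2$ and $3/2$, so it is the quantile function of a distribution with a density on $[0,1]$. The mean $\mu_\xi$ and standard deviation $\sigma_\xi$ satisfy
\[
 \mu_\xi=\frac12+\frac1{8K^2}\sum_j\xi_j,\qquad\Big|\sigma_\xi-\frac1{\sqrt{12}}\Big|\le\frac1{4K}.
\]

Define $z$ by $\overline\Phi(z)=q$. Then $z>1$, and $z/\sqrt L$ is bounded above and below by positive constants. Put $\delta=4\vep/z\le z/2$. The normal hazard rate at $x$ is at least $x$, so
\[
 \overline\Phi(z-\delta)\ge e^{2\vep}q,\qquad\overline\Phi(z+\delta)\le e^{-4\vep}q.
\]
For large $C$, \eqref{eq:cramer} applies on $[0,2z]$ with error at most $\vep/2$. The standardized sum then satisfies $P(W>z-\delta)>(1+\vep)q$ and $P(W>z+\delta)\le(1-\vep)q$. Thus every $\vep$-accurate answer $a$ lies within $\sigma_\xi\sqrt n\,\delta$ of $n\mu_\xi+\sigma_\xi\sqrt n\,z$. Using $K\ge L/\vep$,
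\[
 \Big|a-\frac n2-z\sqrt{\frac n{12}}-\frac n{8K^2}\sum_j\xi_j\Big|\le\sqrt n\Big(\delta+\frac z{4K}\Big)\le C_3\vep\sqrt{\frac nL},
\]
where $C_3$ does not depend on $c_1$ or $C$. An accurate answer therefore determines $\sum_j\xi_j$ with error at most
\[
 \frac{8C_3\vep K^2}{\sqrt{nL}}\le8C_3c_1^{3/2}\sqrt K\le\frac{\sqrt K}{10},
\]
if $c_1$ is small enough.

Now let $\xi$ be uniformly distributed and suppose $T\le K/2$. Each evaluation depends on one sign, which we may reveal to the algorithm. Given the revealed signs and the algorithm's random numbers, at least $K/2$ signs remain independent and uniform. Their sum has atoms of size at most $\sqrt{2/K}$, at distance $2$ from each other. The success probability is therefore at most $(\sqrt K/10+1)\sqrt{2/K}<2/3$. This contradiction shows that $T>K/2$.

For the last statement take $\beta=1/3$ in \eqref{eq:N}. We have $\log(1/(\vep q))\le2L$, and the condition on $n$ gives $\ell^3/\vep=O((n/\vep^2)^{1/3})$.
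\end{proof}

The next result shows that, with accuracy measured as in \eqref{eq:var}, no distribution-free method has bounded cost as the level tends to one. This is so already for two steps and with integral access.

\begin{prop}\label{prop:log}
There is a sequence of levels $q\to0$ along which the following holds. If an algorithm with integral access returns a $\frac12$-accurate Value-at-Risk of $S_2$ at level $1-q$ with probability at least $2/3$ for every $F$, then in the worst case it makes at least $c\log(1/q)/\log\log(1/q)$ evaluations.
\end{prop}

\begin{proof}
Let $K$ be odd, $b=10(K+2)$ and $q=b^{-K}/4$. Let $F$ have mass $(1-1/b)b^{-j}$ at $j=0,1,\dots$. Under $F$,
\[
 P(S_2>K)\le(K+2)b^{-K-1}=b^{-K}/10,\qquad P(S_2\ge K)\ge b^{-K},
\]
so the only accurate answer is $K$. For $0\le j\le K$, obtain $F_j$ by splitting the atom at $j$ equally between $j-1/4$ and $j+1/4$. Since $j\ne K-j$, under $F_j$ we have $P(S_2=K+1/4)=(1-1/b)^2b^{-K}>3q/2$. Hence $K$ is not accurate for $F_j$.

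The quantile functions of $F$ and $F_j$ differ only on the cell $(F(j-1),F(j)]$, and they have the same integral over it. So the algorithm runs identically on $F$ and $F_j$ unless it uses an argument or an endpoint in that cell. When run on $F$, it must therefore do so with probability at least $1/3$, for each $j$. An evaluation involves at most two cells, so at least $(K+1)/6$ evaluations are needed. Finally, $\log(1/q)$ is of order $K\log K$.
\end{proof}

\section{Examples from risk theory}\label{sec:ex}

The cost in Theorem \ref{thm:alg}(a) depends on $n$ only through $\log n$. It can therefore be used when the number of steps is random or infinite.

\subsection{Compound Poisson sums}

Let $X$ be the total of a Poisson number of independent non-negative claims. Let the mean number of claims be $\lambda\ge1$, and let the claim distribution $G$ be given by integral access. Take
\[
 n=\lceil2\lambda^2/(\vep q)\rceil,\qquad F=(1-\lambda/n)\delta_0+(\lambda/n)G.
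\]
Integral access to $F$ follows by a linear change of variable. A Bernoulli and a Poisson variable with mean $\lambda/n$ can be coupled to differ with probability at most $(\lambda/n)^2$. Hence $\rho_q(X,F^{*n})\le\lambda^2/(nq)\le\vep/2$. By Theorem \ref{thm:alg}(a), the distribution of $X$ is obtained within $\vep$ in $\rho_q$ using $O(\vep^{-2}\log^{10}(\lambda/(\vep q)))$ operations, whatever $G$ is.

\subsection{Ruin probabilities}

In the renewal risk model $Z_i=B_i-A_i$, where the claims $B_i$ and the premiums $A_i$ form two independent i.i.d.\ sequences. With initial capital $x$, the ruin probability is $P(M>x)$, where $M=\sup_{k\ge0}S_k$ and $S_0=0$. The capital needed to keep this probability at most $u$ is $v_M(u)$. Equivalently, $M$ is the stationary waiting time in a single-server queue. Heavy-tailed samplers such as that of \citet{BG08} follow the walk until it crosses $x$, and for regularly varying claims $x$ grows like a power of $1/P(M>x)$.

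\begin{thm}\label{thm:ruin}
Suppose the distributions of $A_1$ and $B_1$ are given by integral access, $E[Z_1]=-\mu<0$, and $E|Z_1+\mu|^r\le\sigma^r$, where $r\in(1,2]$ and $\sigma/\mu\ge1$ are known. For $\vep,q\in(0,1/2]$, a deterministic algorithm computes a discrete distribution $H$ with $\rho_q(M,H)\le\vep$ using at most
\[
 C_r\,\vep^{-2}\Big(\log\frac\sigma{\mu\vep q}\Big)^C
\]
operations and evaluations. Here $C_r$ depends only on $r$.
\end{thm}

\begin{proof}
Put $\eta=\vep q/8$ and $\ell_0=\log(\sigma/(\mu\vep q))$. The inequality of \citet{BE65}, $E|S_k+k\mu|^r\le2k\sigma^r$, gives $P(S_k>0)\le2(\sigma/\mu)^rk^{1-r}$. We can therefore choose an integer $h$ with $1\le h\le C_r\ell_0$ and
\[
 \sum_{k\ge2^h}k^{-1}P(S_k>0)\le\eta.
\]
The identity of \citet{S56} states that
\[
 Ee^{-zM}=\exp\Big\{-\sum_{k\ge1}\frac1k\big(1-Ee^{-zS_k^+}\big)\Big\},\qquad z\ge0.
\]
Thus $M$ is distributed as a sum of independent terms containing, for each $k$, a Poisson$(1/k)$ number of copies of $S_k^+$.

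\emph{Reduction to finite sums.} Let $R=\lceil\log_2(h/\eta)\rceil$. For $0\le i<h$ and $2^i\le k<2^{i+1}$ put
\[
 c_k=\sum_{\nu=0}^{R-1}\frac{(2^{i+1}-k)^\nu}{2^{(i+1)(\nu+1)}}\in\Big[\frac{1-2^{-R}}k,\ \frac1k\Big],
\]
and put $c_k=0$ for $k\ge2^h$. Since $\sum_{k<2^h}1/k\le h$, thinning the Poisson means from $1/k$ to $c_k$ changes the sum with probability at most $2\eta$. The new sum is compound Poisson with intensity $\lambda=\sum_kc_k\le h$. Its terms are the positive parts of variables with distribution $\Gamma=\lambda^{-1}\sum_kc_kF^{*k}$.

The number of terms exceeds $K=\lceil2h+\log(1/\eta)\rceil$ with probability at most $e^{(e-1)\lambda-K}\le\eta$. Let $M'$ be the sum conditioned to have at most $K$ terms. By Lemma \ref{lem:rho}(ii), $\rho_q(M,M')\le3\eta/q\le\vep/2$.

\emph{Computation of $\Gamma$.} Define the finite measures
\[
 G_{i,\nu}=\sum_{k=0}^{2^i-1}(2^i-k)^\nu F^{*k},\qquad0\le i<h,\quad0\le\nu<R.
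\]
Then $G_{0,\nu}=\delta_0$. The binomial theorem and the definition of $c_k$ give
\begin{align*}
 G_{i+1,\nu}&=\sum_{j=0}^\nu\binom\nu j2^{i(\nu-j)}G_{i,j}+F^{*2^i}*G_{i,\nu},\\
 \lambda\Gamma&=\sum_{i<h}\sum_{\nu<R}2^{-(i+1)(\nu+1)}F^{*2^i}*G_{i,\nu}.
\end{align*}
The total masses satisfy the same recursions and are computed exactly. All coefficients are non-negative. After normalization, each formula is therefore a mixture of convolutions with known weights.

Let $\delta=\vep/(2K(2h+1))$. Approximate each $F^{*2^i}$ within $\delta$ in $\rho_q$ by Theorem \ref{thm:alg}(a), with $d=2$. Evaluate the formulas with these approximations, and compress each result with accuracy $\delta$ by Theorem \ref{thm:stab}(a), with $n=1$. By Lemma \ref{lem:rho}(i) and induction, the normalized $G_{i,\nu}$ is obtained within $2i\delta$, and $\Gamma$ within $2h\delta$.

\emph{Computation of the law of $M'$.} Taking positive parts does not increase $\rho_q$. Successive convolution and compression gives the sum of $j\le K$ terms within $j(2h+1)\delta\le\vep/2$. Let $H$ be the mixture of these distributions, $0\le j\le K$, with weights proportional to $\lambda^j/j!$. Then $\rho_q(M',H)\le\vep/2$, and so $\rho_q(M,H)\le\vep$.

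The numbers $h$, $R$ and $K$ are at most $C_r\ell_0$. There are $h$ calls to Theorem \ref{thm:alg}(a) and $O(hR+K)$ further convolutions and mixtures. Each convolution has two factors with at most $C_r\ell_0^C/\vep$ atoms, and each mixture has $O(hR+K)$ components. This gives the stated cost.
\end{proof}

The theorem covers light-tailed, Weibull and lognormal claims, and regularly varying claims with any index $\alpha>1$, provided the premiums also have a moment of order greater than one. The drift enters only through $\log(\sigma/\mu)$, so the cost remains polylogarithmic as the safety loading tends to zero.

\end{document}
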